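# How *Much* Does Mutual Information Reveal about Causal Flow in Single-Input Neural Circuits?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Dutta and Grover showed that counterfactual causal influence is a well-behaved notion of information flow about a message $M$, and asked how closely observational measures can approach it. We answer this for measures built from the *profile* $A\mapsto I(M;X_A)$, where $X_A$ denotes the transmissions on a set of edges $A$. Our setting is a finite acyclic circuit with finite alphabets, independent noise at the nodes and a single input node. For every graph, we determine exactly which pairs of a profile and a set of influenced edges can occur. The profile is subject only to data processing inequalities, and the influenced set need only be free of orphans and meet every informative set. Consequently, among definitions computed from the graph and the profile, there is a unique smallest one that always contains an influenced path to every informative set. It has no orphans. We also give the sharp profile-based lower bound on the number of bits of influence crossing any set of edges. When the message distribution may be chosen freely, these bounds describe all $n$ edges simultaneously up to a factor $(1+o(1))\ln n$, and this factor is best possible. Finally, if recordings may be partial and nodes may share noise, our definition is smallest among all observational definitions with the same guarantee.**

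## I. Introduction

An experimenter who presents a message $M$ to a neural circuit would like to say which route the message took, and how many bits travelled along each connection. Venkatesh, Dutta and Grover built a framework for this question [1], [2]. Their *$M$-information flow* always supplies a path from the input to an informative output. However, it has "orphans", which are nodes with outgoing but no incoming flow, and its only path may run through pure noise.

In [1] they compared it with *counterfactual causal influence* ($M$-CCI). An edge is influenced if changing $M$, with all noise held fixed, can change its transmission. This notion has paths and no orphans, but it cannot be read off from data. A symmetric example shows that every observational definition with paths sometimes flags an uninfluenced edge [1, Thm. 4].

One example does not tell us how close observation can come. For that we must know, for every graph and every outcome of the measurements, which patterns of influence remain possible. We determine these patterns for finite single-input circuits, when the measurements are mutual informations between $M$ and sets of edges. These include every quantity $I(M;X_A\mid X_B)$. Our results are as follows.

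(i) We give a complete list of the laws relating information about $M$ to influence by $M$ (Section III).

(ii) We find the smallest definition based on these measurements that is guaranteed to contain a truly causal path (Section IV). None of the three observational definitions in [1] has this guarantee.

(iii) We address the *volume* of flow, a question raised in [2]. We obtain a sharp bound for any one set of edges. For all edges together, with the message distribution free, we obtain a max-flow description whose worst-case gap is $(1+o(1))\ln n$ (Section V).

Section VI examines when the full joint distribution reveals more. Our proofs draw on secret sharing and network coding, and Section VII describes the closest earlier results.

## II. Background

### A. The Computational System Model

**Definition 1 (Circuit graph):** A *circuit graph* $G$ has a finite set of nodes $V$ and a set $E$ of $n$ edges. Each edge has one tail and a possibly empty set of heads, and there are no directed cycles. One node $s$, with no incoming edges, is the *input node*.

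A *directed path* is a sequence of edges in which the tail of each edge is a head of the previous one. It starts at the tail of its first edge, and it *ends in* $A\subseteq E$ if its last edge belongs to $A$. The word *path* alone means a directed path starting at $s$. □

**Definition 2 (Computational system):** A *system* on $G$ has a non-constant message $M$ and noise variables $W=(W_v)_{v\in V}$. These are finite-valued and mutually independent. The transmissions $X_e$ on the edges leaving $s$ are functions of $(M,W_s)$. Those leaving any other node $v$ are functions of $W_v$ and the transmissions entering $v$. We write $X_A=(X_e)_{e\in A}$. □

*Remarks:* (i) The time-unrolled graphs of [1] with one input node are a special case. An edge with several heads models a neuron that broadcasts its activity. Edges known to be silent may be deleted.

(ii) Several input nodes can be merged into one, which amounts to letting them share noise. Our guarantees for every system therefore also cover several inputs. Our realizability results do not extend to inputs with independent noise. For instance, two such inputs with one edge each obey the extra law $I(M;X_e,X_f)\le I(M;X_e)+I(M;X_f)$.

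### B. Information and Influence

**Definition 3 (Profile, volume and influence):** The *profile* and the *counterfactual volume* of a system are
$$g(A)=I(M;X_A),\qquad h(A)=I(M;X_A\mid W)=H(X_A\mid W).$$
A set $A$ is *informative* if $g(A)>0$. An edge $e$ is *influenced* if $h(e)>0$, that is, if $X_e$ is not a function of $W$ alone. □

Influence is the $M$-CCI of [1], with potential realizations taken to be those of positive probability. The quantity $h$ is the measure of counterfactual influence used by Dutta et al. [4].

### C. Paths and Orphans

**Definition 4 (Rooted sets and shadows):** A set $C\subseteq E$ is *rooted* if it has no orphans: every node other than $s$ with an outgoing edge in $C$ has an incoming edge in $C$. Equivalently, each edge of $C$ is the last edge of a path within $C$.

The *shadow* $\langle A\rangle$ is the set of edges $e$ such that every path with last edge $e$ meets $A$. It includes $A$ and all edges that no path reaches. Its complement is the largest rooted set disjoint from $A$. □

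A definition of information flow assigns to each system a set $D$ of flagged edges. Fix a family $\mathcal R$ of edge sets, called *readouts*. Natural choices are all sets of edges, or all sets of edges at a single time.

**Property 1 (Causal paths):** In every system, for every informative $A\in\mathcal R$, there is a path ending in $A$ whose edges are all both flagged and influenced.

When $\mathcal R$ contains the set of outgoing edges of each node, this strengthens the information path property of [1].

The *modified $M$-information flow* of [1] flags $e$ if $X_e$ depends on $M$ given some functions of individual other transmissions at the same time. It contains $M$-information flow, pruned or not. Whether it can fail in an important way was asked in [1, Sec. VII]. In fact all three definitions violate Property 1.

**Counterexample 1:** Let $M$ be a fair bit. The input $A_0$ draws a fair bit $Z$. It sends $M$ along $A_0\to A_1\to A_2$, and sends $M\oplus Z$ along both $A_0\to B_1\to A_2$ and $A_0\to C_1\to C_2\to A_3$. The node $A_2$ computes $Z$ and sends it to $A_3$, which outputs $M$.

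The only influenced path to the output begins with $A_0\to C_1$. At time $0$, however, the transmissions are copies of the independent bits $M$ and $M\oplus Z$. Conditioning on separate functions of these bits leaves them independent. Hence $A_0\to C_1$ is not flagged. ■

## III. The Laws Relating Information and Influence

**Definition 5 (Screening):** For $A\subseteq E$, let $V_A$ be the set of nodes at which some directed path ending in $A$ starts. Let $E_A$ consist of $A$ and all edges with a head in $V_A$. A *trail to $A$* is a sequence
$$s=v_1,\ e_1,\ v_2,\ e_2,\ \dots,\ v_k,\ e_k$$
with $v_i\in V_A$, $e_i\in E_A$ and $e_k\in A$, in which consecutive terms are incident. Directions are ignored. A set $B$ *screens* $A$ if every trail to $A$ contains an edge of $B$. □

Every path ending in $A$ is a trail. Every superset of $A$ screens $A$, and the empty set screens $\langle\emptyset\rangle$.

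**Definition 6 (Admissible functions and explanations):** A function $g:2^E\to\mathbb R$ is *admissible* if $g(\emptyset)=0$ and
$$g(A)\le g(B)\quad\text{whenever } B \text{ screens } A. \tag{1}$$
An *explanation* of $g$ is a rooted set $C$ that meets every $A$ with $g(A)>0$. For monotone $g$, the last condition is equivalent to $g(E\setminus C)=0$. □

**Theorem 1:** Fix a circuit graph $G$ and a message $M$. There is a system on $G$ with message $M$, profile $g$ and influenced set $C$ if and only if

(a) $g$ is admissible and $g(E)\le H(M)$; and

(b) $C$ is an explanation of $g$.

Moreover, given $g$, the systems for all its explanations can be chosen so that every node has the same conditional law of outputs given inputs. Thus neither observation nor intervention on $M$ or the transmissions distinguishes them.

Farkas' lemma gives the following consequence.

**Corollary 2:** As the system and its message vary, the profiles on $G$ form a polyhedral cone. Every homogeneous linear inequality among the quantities $I(M;X_A\mid X_B)$ that holds for all systems on $G$ is a nonnegative combination of the inequalities (1).

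By contrast, no finite list of linear inequalities generates all those satisfied by the joint entropies of four variables [5].

The proof of Theorem 1 is in Appendix A. It encrypts $M$ with a one-time pad, so that the location of the key determines the profile while the location of the ciphertext determines the influence.

*Proof outline for Theorem 1:*

1) Screening implies a conditional independence, which gives (1).
2) If $B$ does not screen $A$, the circuit can deliver a value to $A$ and hide it from $B$. Combining such protocols delivers a key to exactly the sets with $g(A)\ge\lambda$.
3) Use one key for each value $\lambda$ of $g$, and encrypt $M$ with a randomly chosen key. Each set then sees an erasure channel with the prescribed information.
4) Send the ciphertext along $C$. The keys are pure noise, so only $C$ is influenced. ■

## IV. The Smallest Definition with Causal Paths

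Call a definition *$\mathcal R$-based* if it depends only on $G$ and the values $g(A)$ for $A\in\mathcal R$. With single-time readouts, this class contains $M$-information flow and its pruned version.

**Definition 7 (Explanatory and certain flow):** An *$\mathcal R$-explanation* is a rooted set that meets every informative readout. The *explanatory flow* $D^+$ is the union of the inclusion-minimal $\mathcal R$-explanations. The *certain flow* $D^-$ is their intersection. □

**Theorem 3:** Fix a circuit graph $G$ and a family $\mathcal R$, and let $D$ be any $\mathcal R$-based definition.

(a) $D^+$ has no orphans and satisfies Property 1.

(b) $D$ satisfies Property 1 if and only if $D\supseteq D^+$ in every system.

(c) $D$ never flags an uninfluenced edge if and only if $D\subseteq D^-$ in every system. Furthermore, $e\in D^-$ exactly when $\langle e\rangle$ contains an informative readout.

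The proof is in Appendix B. It treats each outcome of the measurements separately. Hence, for given measurements, one can guarantee both causal paths and no false flags *exactly when the minimal explanation is unique*.

**Example 2:** Let every set be a readout. In Counterexamples 1 and 2 of [1], the mask $Z$ appears on an edge that no path reaches, and this edge lies in every shadow. Each influenced transmission determines $M$ together with $Z$. So the influenced set is the only minimal explanation, and $D^+=D^-$ equals $M$-CCI. In particular, $M\oplus Z$ is flagged and $Z$ is not.

In the system used to prove [1, Thm. 4], the input generates both $M\oplus Z$ and $Z$. There are then two minimal explanations, and $D^+$ contains both routes. ■

## V. The Volume of Information Flow

We next ask how much influence the profile forces.

**Theorem 4:** Every system satisfies
$$h(A)\ \ge\ g(\langle A\rangle)\qquad\text{for all }A\subseteq E. \tag{2}$$
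For every admissible $g$, every message with $H(M)\ge g(E)$ and every $A$, some system with that message and profile attains equality.

Thus $I(M;X_{\langle A\rangle})$ is the largest volume that the profile can certify. In Counterexample 1 of [1], it gives one bit to $M\oplus Z$ and none to $Z$. The maximal conditional mutual information used in [3] gives one bit to each.

To treat all edges together, define
$$Q(g)=\Big\{c\in[0,\infty)^E:\ \sum_{e\in K}c_e\ge g(\langle K\rangle)\ \text{ for all }K\subseteq E\Big\}.$$
A set $K$ meets every path ending in $A$ exactly when $A\subseteq\langle K\rangle$. By the max-flow min-cut theorem, $c\in Q(g)$ therefore means that, for each $A$, the capacities $c$ support a flow of value $g(A)$ from the input to $A$.

By (2) and subadditivity of entropy, the vector $(h(e))_{e\in E}$ of every system lies in $Q(g)$. The converse holds up to a logarithmic factor.

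**Theorem 5:** Let $\rho_n$ be the infimum of all $\rho$ with the following property. For every circuit graph with $n$ edges, every admissible $g$ and every $c\in Q(g)$, there are a message and a system with profile exactly $g$ and with $h(e)\le\rho\,c_e$ on every edge. Then, for $n\ge3$,
$$\ln (n/2)\ \le\ \rho_n\ \le\ \ln n+\ln\ln n+O(1).$$

Both theorems are proved in Appendix C.

*Proof outline for Theorem 5:*

1) Send the ciphertext for level $\lambda$ by a network code. This loads edge $e$ with a fraction $\min\{1,c_e/\lambda\}$ of the ciphertext.
2) Edges with $c_e$ much smaller than $\lambda/n$ are not needed at that level. Integrating over the remaining levels gives about $c_e\ln n$.
3) For the lower bound, choose a profile that forces all sets of $2i$ edges to hold the same information. Han's inequality then produces a harmonic sum. ■

## VI. Measures That Use More Than the Profile

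If every transmission is recorded in full and the nodes have independent noise, the joint distribution can say more than the profile.

**Example 3:** Let $M$ and $Z$ be independent fair bits. The input sends $X_1=(M,Z)$ to a second node. That node outputs $X_2=Z$ if $M=1$, and a fresh fair bit otherwise. Since $X_2$ is independent of $M$, the first edge alone is an explanation.

Now take any system on this graph with the same joint distribution. With the message set to $1$, $X_2$ is a function of $W_s$. With the message set to $0$, it is a fair bit independent of $W_s$. So the second edge must be influenced. ■

Such inferences are no longer available under weaker assumptions. In a *partially recorded system*, all nodes may read the same noise $W$, which is independent of $M$. Only a function $X_e$ of each true transmission is recorded. Influence refers to the true transmissions, and the profile to the recorded ones.

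**Proposition 6:** Let $P$ be the law of $(M,X_E)$ in a partially recorded system on $G$. The influenced sets of the partially recorded systems with law $P$ are exactly the explanations of its profile. Consequently, over this class of systems and with $\mathcal R=2^E$, Theorem 3 holds for *every* definition $D$ that depends only on $G$ and $P$.

The proof is in Appendix B.

## VII. Discussion and Conclusion

In a single-input circuit, the profile may show any pattern of redundancy and synergy that data processing allows. All that it reveals about the location of influence is that influence reaches every informative set along a path. Explanatory flow retains every minimal way in which this could happen.

Several earlier results are close to ours. The necessity of condition (b) in Theorem 1 is contained in [1]. Screening is a form of d-separation, which is known to be complete for conditional independence [6]. For a single node, and without counterfactuals, the realizability of monotone profiles is the theorem of Farràs, Hansen, Kaced and Padró that every access function has a secret sharing scheme [7]. Tian and Pearl gave sharp counterfactual bounds for one binary cause and effect [8]. For one edge with a prescribed channel, the strong functional representation lemma [9] brings $H(X\mid W)$ within a logarithmic additive term of $I(M;X)$.

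We also borrow techniques. The chain of pads in Lemma 8 follows Jain's approach to wiretapped networks [10], and its additive splitting comes from general secret sharing [11]. Sharing a key while dispersing a ciphertext is Krawczyk's idea [12]. The use of Han's inequality [13] follows the converse for multilevel diversity coding [14]. Our contributions are the joint characterization on arbitrary circuit graphs, the optimal definition that it yields, and the sharp comparison of volume with max-flow.

Three limitations remain. Our constructions use very large alphabets, so a restricted neuron model may permit stronger conclusions. We give no efficient procedure for computing or estimating $D^+$. Finally, we have not determined the optimal definition for several inputs with independent noise, or for full distributions in the setting of Example 3.

## Appendix A: Proofs from Section III

### A. Screening

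**Lemma 7:** The profile of every system is admissible.

*Proof:* Suppose that $B$ screens $A$, and put $B'=B\cap E_A$. Every edge of $E_A$ has its tail in $V_A$, and every edge entering a node of $V_A$ lies in $E_A$. By independence of the noises, the law of $(M,X_{E_A})$ is therefore $p(m)$ times one factor for each $v\in V_A$. This factor involves only edges of $E_A$ incident to $v$, and also $m$ if $v=s$.

Let $S$ be the set of nodes connected to $s$ using nodes of $V_A$ and edges of $E_A\setminus B$, ignoring directions. Take $S=\emptyset$ if $s\notin V_A$. Let $F$ be the set of edges of $E_A\setminus B$ incident to $S$, and let $F'=E_A\setminus(B\cup F)$. An edge in $F\cap A$ would complete a trail avoiding $B$. Hence $A\subseteq B'\cup F'$.

The factor $p(m)$ and the factors of nodes in $S$ involve only $(m,x_F,x_{B'})$. The other factors involve only $(x_{B'},x_{F'})$. Thus $M$ and $X_{F'}$ are independent given $X_{B'}$, and
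$$g(A)\le g(B'\cup F')=g(B')\le g(B).\qquad\blacksquare$$

### B. Distributing a Key

Fix a finite abelian group. A *protocol* is a system in which $s$ receives a group element $z$ in place of $M$. It *delivers* $z$ to $A$ if $z$ is a function of the transmissions on $A$. It *hides* $z$ from $B$ if the law of the transmissions on $B$ is the same for every $z$. Protocols can be run side by side with independent noise, each edge carrying a tuple.

One simple protocol *copies $z$ along* a rooted set $C$. Every edge of $C$ carries $z$, and all other edges carry a constant. Each node other than $s$ that needs $z$ reads it from one fixed incoming edge in $C$.

**Lemma 8:** Let $g$ be admissible, let $\lambda>0$, and let $\Gamma=\{A:g(A)\ge\lambda\}$. Some protocol delivers its input to every $A\in\Gamma$ and hides it from every $B\notin\Gamma$.

*Proof:* First fix one pair $A\in\Gamma$ and $B\notin\Gamma$, and call the input $r$. Since $g(A)>g(B)$, there is a trail $v_1,e_1,\dots,v_k,e_k$ to $A$ that avoids $B$.

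The tail of $e_i$ draws an independent uniform element $N_i$ and places it on $e_i$. Every node incident to $e_i$ then knows $N_i$. So $v_i$ can compute $Y_i$, where
$$Y_1=r-N_1,\qquad Y_i=N_{i-1}-N_i\quad(2\le i\le k).$$
Since $v_i\in V_A$, the value $Y_i$ can be relayed along a directed path ending in $A$.

The set $A$ sees $N_k$ and all the $Y_i$, and their sum is $r$. The set $B$ contains no $e_i$, so it sees only some of the $Y_i$. For fixed $r$, the map $(N_i)\mapsto(Y_i)$ is a bijection, so $(Y_i)$ is uniform. Thus $r$ is delivered to $A$ and hidden from $B$.

Now let the input be $z$. Independently for each $A\in\Gamma$, the node $s$ draws $(r_{A,B})_{B\notin\Gamma}$ uniformly subject to $\sum_B r_{A,B}=z$. The index set is nonempty because $\emptyset\notin\Gamma$. Run the preceding protocol for every pair $(A,B)$ on the input $r_{A,B}$. Each $A\in\Gamma$ recovers its own summands, and hence $z$.

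Fix $B\notin\Gamma$. Given all the summands, the runs are independent. What $B$ sees of the runs $(A,B)$ has a law that does not depend on their inputs. The other runs use only the summands $r_{A,B'}$ with $B'\ne B$, which are independent and uniform whatever $z$ is. So $z$ is hidden from $B$. ∎

### C. Realizing a Profile

Let $g$ be admissible with $g(E)\le H(M)$. Regard the values of $M$ as elements of a finite abelian group. List the values of $g$ as $0=\lambda_0<\dots<\lambda_L$, and put $\lambda_{L+1}=H(M)$. Define
$$\Gamma_j=\{A:g(A)\ge\lambda_j\}\ \ (1\le j\le L),\qquad \Gamma_{L+1}=\emptyset,\qquad p_j=\frac{\lambda_j-\lambda_{j-1}}{H(M)}.$$
A *carrier* for level $j$ is any protocol that delivers its input to every set in $\Gamma_j$. It need not hide anything.

Given one carrier for each level $1\le j\le L+1$, build the *masked system* as follows.

1) The input node draws $J$ with $\Pr(J=j)=p_j$, and independent uniform keys $K_1,\dots,K_{L+1}$. It copies $J$ along $E\setminus\langle\emptyset\rangle$.
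2) For $j\le L$, the key $K_j$ is distributed by Lemma 8 with $\lambda=\lambda_j$. The key $K_{L+1}$ is not distributed.
3) Put $M_j=M$ if $J=j$, and $M_j=0$ otherwise. The $j$th carrier is run on $S_j=K_j+M_j$.

**Lemma 9:** The masked system has profile $g$. If each carrier $j$ is deterministic, placing $\gamma^j_A(z)$ on $A$, then
$$h(A)=\sum_j p_j\,H\big(\gamma^j_A(K_j+M)\mid K_j\big). \tag{3}$$

*Proof:* Fix $A$, and let $g(A)=\lambda_a$. The *view at level $j$* is what $A$ carries from the $j$th key distribution and the $j$th carrier. Given $(M,J)$, the views at different levels are independent.

If $j>a$, the key $K_j$ is hidden from $A$. So $S_j$ is uniform given $(M,J)$ and what $A$ sees of the key distribution. The view at level $j$ therefore has a law that does not depend on $(M,J)$, and all these views may be discarded. When $a=0$, at most $J$ remains, and $I(M;X_A)=0$.

Suppose that $a\ge1$. Since $g(\langle\emptyset\rangle)=0$, the set $A$ has an edge outside $\langle\emptyset\rangle$ and so sees $J$. For $j\le a$, the view at level $j$ determines $K_j$ and $S_j$, and hence $M_j$. Conversely, this view is generated from $M_j$ and independent noise. Therefore
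$$I(M;X_A)=I(M;J,M_1,\dots,M_a)=H(M)\Pr(J\le a)=\lambda_a.$$

Finally, $W$ determines $J$, the keys and all transmissions of the key distributions. Given $W$, the only part of $X_A$ that can vary is $\gamma^J_A(K_J+M)$. This gives (3). ∎

### D. Proof of Theorem 1

*Necessity.* Condition (a) follows from Lemma 7 and $I(M;X_E)\le H(M)$. If all transmissions entering $v\ne s$ are functions of $W$, then so are those leaving $v$. Hence the influenced set $C$ is rooted. Also, $X_{E\setminus C}$ is a function of $W$, so $g(E\setminus C)=0$.

*Sufficiency.* Let $C_1,\dots,C_t$ be all the explanations of $g$. Use the following carrier at every level. The input node splits its input $z$ into $t$ summands, uniform subject to having sum $z$, and copies the $i$th summand along $C_i$. Every set in $\Gamma_j$ meets every $C_i$, so it recovers $z$. By Lemma 9, the masked system has profile $g$.

There are $t$ ways to implement the splitting. In the $i$th, all summands other than the $i$th are independent uniform components of $W_s$. The $i$th summand is $z$ minus their sum.

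Use the $i$th implementation at every level. Edges outside $C_i$ then carry functions of $W$ alone. At level $J$, every edge of $C_i$ carries $M$ plus a function of $W$. So the influenced set is exactly $C_i$.

The $t$ systems differ only at $s$, and the law of the outputs of $s$ given $M$ is the same in all of them. ∎

## Appendix B: Proofs from Sections IV and VI

### A. Proof of Theorem 3

Fix a system with profile $g$. Call another system *compatible* if its profile agrees with $g$ on $\mathcal R$. We first prove the following claim.

$(*)$ *The influenced sets of the compatible systems are exactly the $\mathcal R$-explanations.*

Every such influenced set is an $\mathcal R$-explanation by Theorem 1. Conversely, let $C$ be an $\mathcal R$-explanation. Put $g'(A)=g(A)$ if $A$ meets $C$, and $g'(A)=0$ otherwise. Then $g'$ agrees with $g$ on $\mathcal R$.

Suppose that $B$ screens $A$. If $A$ misses $C$, then $g'(A)=0\le g'(B)$. If $A$ meets $C$, some path within $C$ ends in $A$. This path is a trail, so $B$ meets $C$ too, and again $g'(A)\le g'(B)$. Thus $g'$ is admissible and $C$ is an explanation of $g'$. Theorem 1 now gives $(*)$.

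(a) A union of rooted sets is rooted. The true influenced set is an $\mathcal R$-explanation, so it contains a minimal one, $C_0$. Every informative readout meets $C_0$, and hence some path within $C_0$ ends in it. The edges of this path are influenced and lie in $D^+$.

(b) Sufficiency follows from (a). For necessity, let $C$ be a minimal $\mathcal R$-explanation. By $(*)$, it is the influenced set of a compatible system, and $D$ takes the same value on that system. Let $C'$ be the largest rooted subset of $D\cap C$. Property 1 says that $C'$ meets every informative readout. Minimality gives $C'=C$, so $C\subseteq D$.

(c) By $(*)$, an edge is influenced in every compatible system exactly when it lies in every $\mathcal R$-explanation, that is, in $D^-$. The largest rooted set avoiding $e$ is $E\setminus\langle e\rangle$. So some $\mathcal R$-explanation avoids $e$ exactly when $\langle e\rangle$ contains no informative readout. ∎

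### B. Proof of Proposition 6

The influenced set is rooted for the same reason as in Theorem 1. The recordings on all other edges are functions of $W$, so the influenced set is an explanation.

Conversely, let $C$ be an explanation and put $U=E\setminus C$. Under $P$, the variable $X_U$ is independent of $M$. Draw $X_U$ from its marginal law. For each value $m$, draw $X_C^{(m)}$ from $P(X_C\in\cdot\mid M=m,X_U)$. Let these draws form the shared noise $W$, independent of $M$.

An edge $e\in U$ transmits its component of $X_U$, and this is recorded. An edge $e\in C$ transmits $(M,X_e^{(M)})$, and only the second component is recorded. Its tail knows $M$ because $C$ is rooted. The recorded law is $P$, and the influenced set is $C$.

This proves $(*)$ when "compatible" means having the recorded law $P$. The proofs of (a)–(c) above used only $(*)$. ∎

## Appendix C: Proofs from Section V

### A. Proof of Theorem 4

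If $e\in\langle A\rangle\setminus A$, then its tail is not $s$, and all edges entering its tail lie in $\langle A\rangle$. By induction in topological order, $X_{\langle A\rangle}$ is a function of $(X_A,W)$. Since $M$ is independent of $W$,
$$g(\langle A\rangle)\le I(M;X_A,W)=h(A).$$

For equality, let $g(\langle A\rangle)=\lambda_a$ and use the masked system. At levels $j\le a$, copy along $E\setminus\langle\emptyset\rangle$. At levels $j>a$, copy along $E\setminus\langle A\rangle$. By monotonicity of $g$, each of these rooted sets meets every member of the corresponding $\Gamma_j$, so these protocols are carriers. Only the levels $j\le a$ contribute to (3), which gives
$$h(A)\le\sum_{j\le a}p_jH(M)=\lambda_a.\qquad\blacksquare$$

### B. Proof of Theorem 5: Upper Bound

We use the linear multicast theorem [15]. Consider a finite acyclic multigraph in which each arc carries one field symbol. Suppose that separating the source from any one sink requires deleting at least $k$ arcs. Then, over every sufficiently large finite field, a deterministic linear code delivers $k$ source symbols to all sinks.

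Fix $c\in Q(g)$ and $\delta\in(0,1)$. For $\lambda>0$, put
$$x_e(\lambda)=\frac{\min\{1,c_e/\lambda\}}{1-\delta}\ \mathbf 1\{c_e\ge\delta\lambda/n\}.$$

Let $A\in\Gamma_j$, and let $K$ meet every path ending in $A$. Then $\sum_{e\in K}c_e\ge g(\langle K\rangle)\ge\lambda_j$. We claim that
$$\sum_{e\in K}x_e(\lambda_j)\ge1. \tag{4}$$
This is clear if some $e\in K$ has $c_e\ge\lambda_j$. Otherwise, the edges removed by the indicator have total capacity at most $\delta\lambda_j$. The remaining edges of $K$ have total capacity at least $(1-\delta)\lambda_j$, which gives (4).

Fix a positive integer $k$ and a level $j\le L$, and form an auxiliary multigraph. For each edge $e$, add a node $u_e$. Join the tail of $e$ to $u_e$ by $\lceil kx_e(\lambda_j)\rceil$ parallel arcs, and join $u_e$ to each head of $e$ by $k$ parallel arcs. For each $A\in\Gamma_j$, add a sink that receives $k$ parallel arcs from every $u_e$ with $e\in A$.

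Suppose that deleting fewer than $k$ arcs separates this sink from $s$. No bundle leaving a node $u_e$ has been fully deleted. So the edges $e$ with no surviving arc into $u_e$ meet every path ending in $A$. By (4), at least $k$ arcs were deleted, a contradiction.

The multicast theorem therefore applies. Take one field $\mathbb F_q$ large enough for all levels. Let edge $e$ carry the symbols entering $u_e$, from which its heads can compute whatever $u_e$ would forward. This is a deterministic carrier on the group $\mathbb F_q^k$. At level $L+1$, use the carrier that sends only constants.

Let $M$ be uniform on $\mathbb F_q^k$, with $k$ large enough that $H(M)\ge g(E)$. By Lemma 9, the masked system has profile $g$. Since $x_e$ is nonincreasing in $\lambda$, (3) gives
$$h(e)\le\sum_{j=1}^L(\lambda_j-\lambda_{j-1})\frac{\lceil kx_e(\lambda_j)\rceil}{k}\le\int_0^\infty x_e(\lambda)\,d\lambda+\frac{g(E)}k=c_e\,\frac{1+\ln(n/\delta)}{1-\delta}+\frac{g(E)}k.$$
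If $c_e=0$, the first sum vanishes and $h(e)=0$. On the other edges, $g(E)/k$ is an arbitrarily small multiple of $c_e$ for large $k$. Hence
$$\rho_n\le\frac{1+\ln(n/\delta)}{1-\delta}.$$
Taking $\delta=1/\ln n$ gives the stated bound. ∎

### C. Proof of Theorem 5: Lower Bound

Let all $n$ edges leave $s$. Then $B$ screens $A$ exactly when $A\subseteq B$, and $\langle K\rangle=K$ for every $K$. The function $g(A)=2\lfloor |A|/2\rfloor$ is admissible, and the all-ones vector lies in $Q(g)$. Consider any system with this profile, and put $r=\lfloor n/2\rfloor$.

Fix $1\le i\le r$. If $|A|=2i$ and $e\notin A$, then $I(M;X_e\mid X_A)=0$. So the posterior distributions of $M$ given $X_A$ and given $X_{A\cup\{e\}}$ agree almost surely. Two sets of size $2i$ that differ by one exchange therefore have the same posterior. Any two sets of this size are joined by a sequence of exchanges.

Hence all these sets have a common posterior $T_i$. It is a function of $X_A$ whenever $|A|=2i$. Since the posterior is a sufficient statistic, $I(M;T_i)=2i$.

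Put $T^i=(T_1,\dots,T_i)$ and $u_i=H(T^i\mid W)$, with $T^0$ constant and $u_0=0$. Then
$$u_i\ge I(M;T^i\mid W)=I(M;T^i,W)\ge2i.$$

For a random variable $Y$, let $a_k(Y)$ be the average of $H(X_A\mid Y)/k$ over all sets $A$ of size $k$. Han's inequality [13], applied conditionally on $Y$, states that $a_k(Y)$ is nonincreasing in $k$.

Set $b_i=a_{2i}(W,T^{i-1})$ for $i\le r$, and $b_{r+1}=0$. The chain rule and Han's inequality give
$$b_i=\frac{u_i-u_{i-1}}{2i}+a_{2i}(W,T^i)\ \ge\ \frac{u_i-u_{i-1}}{2i}+b_{i+1}.$$
The average of $h(e)$ over the edges is $a_1(W)\ge b_1$. Summing by parts,
$$\frac1n\sum_e h(e)\ \ge\ \sum_{i=1}^{r-1}u_i\Big(\frac1{2i}-\frac1{2i+2}\Big)+\frac{u_r}{2r}\ \ge\ \sum_{i=1}^{r}\frac1i\ \ge\ \ln(n/2).$$
Thus every system with this profile has an edge with $h(e)\ge\ln(n/2)$, although $c_e=1$. Hence $\rho_n\ge\ln(n/2)$. ∎
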